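\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\df}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\title{The number of phase transitions in sampling from\\ rank-one Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon, Qin, Wang and Wei proved that the Gibbs sampler for the Restricted Boltzmann Machine with all weights equal to $c/n$ has one phase transition, from logarithmic to exponential mixing, at $c_\star\approx-5.87$. We determine how far this extends to the weights $cw_iw_j/n$, where the $w_i>0$ follow a fixed profile. Such a machine can alternate between logarithmic and exponential mixing in any prescribed finite pattern as $c<0$ varies. When $w_i\le1$, mixing remains logarithmic for $c>c_\star$, but the largest possible number of transitions in the range $|c|\le L$ is $\Theta(L/\log L)$. In our extremal examples these transitions occur while the unique fixed point of the associated dynamical system stays attractive. The lower bound comes from a machine that is nearly critical for a whole interval of parameters. The matching upper bound comes from counting zeros of an analytic function.
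\end{abstract}

\section{Introduction}\label{sec:intro}

A Restricted Boltzmann Machine (RBM) is a Gibbs distribution on two layers of binary units, in which only units from different layers interact. These models are trained with the help of the alternating Gibbs sampler, and the quality of training depends on how quickly that sampler mixes \cite{hinton}. A common rule of thumb is that mixing deteriorates as the weights grow.

The rigorous results for RBMs are consistent with this rule. Tosh \cite{tosh} proved logarithmic mixing for small weights. Feng, Guo and Yang \cite{fgy} proved polylogarithmic mixing when the biases are nonnegative and all nonzero weights exceed a positive constant. Kwon, Qin, Wang and Wei \cite{kqww} studied the machine with no biases and all weights equal to $c/n$. They found a threshold $c_\star$ such that mixing is logarithmic for $c>c_\star$, polynomial at $c_\star$, and exponential for $c<c_\star$. The threshold is the parameter at which the fixed point of a one-dimensional map loses stability. They also suggested that less homogeneous machines could behave in more complicated ways.

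We give a sharp measure of that complexity for symmetric rank-one weights of constant sign, a class in which the one-dimensional reduction of \cite{kqww} is still exact. The single threshold survives mild inhomogeneity. In general, however, fast and slow mixing can alternate on the order of $L/\log L$ times before any weight exceeds $L/n$ in absolute value, and this order is optimal.

Non-monotone phase diagrams are known in other settings. The closest work we know is that of Bovier, den Hollander and Marello \cite{bhm} on the Curie--Weiss model with product-form couplings and an external field. They give a numerical example in which metastability is re-entrant. Non-monotone uniqueness for the hard-core model appears in \cite{bhw}, and a single window of slow mixing occurs for mean-field Swendsen--Wang dynamics \cite{gsv}. Equilibrium transitions at prescribed temperatures are constructed in \cite{kqw}, using general continuous potentials on a shift space. We are not aware of an earlier proof of repeated mixing transitions for RBMs, or of bounds on their number.

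The analysis has three ingredients.
\begin{itemize}
\item We encode the dynamics for all $c<0$ in one function $h$, a scale mixture of $z/(1+e^z)$. Transitions come from pairs of points at which $h$ takes the same value.
\item We construct a profile for which $h$ is constant, up to an exponentially small error, over a long range. A small perturbation then imprints a polynomial of our choice on $h$. With $K$ peaks and $K$ valleys, every peak can be paired with every valley, which produces $K^2$ separate slow phases.
\item We bound the number of such pairs using Blaschke products. The logarithm in $L/\log L$ appears because a function $h$ with many oscillations must be flat over many scales, and therefore small.
\end{itemize}
Two of these devices are borrowed from work on the modes of Gaussian mixtures: producing many oscillations from an almost flat mixture \cite{kk,pw}, and bounding their number by complex analysis \cite{dyps}.

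\subsection{The machine and its sampler}

For a real $n\times n$ matrix $W$, the RBM without biases gives the configuration $(y^{\rm vis},y^{\rm hid})\in\{0,1\}^n\times\{0,1\}^n$ probability proportional to
\[
\exp\Big(\sum_{i,j}y^{\rm vis}_iW_{ij}\,y^{\rm hid}_j\Big).
\]
Write $\sigma(z)=1/(1+e^{-z})$. The Gibbs sampler $(Y_t)$ first draws the visible units and then the hidden units, independently within each layer:
\[
Y^{\rm vis}_{t+1,i}\sim\mathsf{Ber}\Big(\sigma\Big(\sum_jW_{ij}Y^{\rm hid}_{t,j}\Big)\Big),\qquad
Y^{\rm hid}_{t+1,j}\sim\mathsf{Ber}\Big(\sigma\Big(\sum_iW_{ij}Y^{\rm vis}_{t+1,i}\Big)\Big).
\]
Its mixing time is the first $t$ at which the total variation distance to stationarity is below $1/4$ from every starting state.

\subsection{Rank-one weights}

A \emph{profile} is a nondecreasing function $f:(0,1]\to(0,\infty)$. It is \emph{normalized} if $f\le1$. Given a profile and $c\in\mathbb R$, set
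\[
w_i=f(i/n),\qquad W_{ij}=c\,w_iw_j/n .
\]
The model of \cite{kqww} is $f\equiv1$. Multiplying $f$ by a constant amounts to multiplying $c$ by the square of that constant.

Let $\tau_n(f,c)$ be the mixing time. We call $c$ \emph{fast} for $f$ if $\tau_n(f,c)=O(\log n)$. We call it \emph{slow} if $\tau_n(f,c)\ge e^{\psi n}$ for some $\psi>0$ and all large $n$. Here $f$ and $c$ are fixed as $n\to\infty$. The \emph{number of transitions} $\mathcal N(f,L)$ is the supremum of all $k$ for which there are parameters $0\ge c_0>c_1>\dots>c_k\ge-L$ that are alternately fast and slow.

Put $X_{2t}=n^{-1}\sum_jw_jY^{\rm hid}_{t,j}$ and $X_{2t+1}=n^{-1}\sum_iw_iY^{\rm vis}_{t+1,i}$. Then $(X_t)$ is a Markov chain, which can be written as
\begin{equation}\label{eq:chain}
X_{t+1}=\frac1n\sum_{i=1}^nw_i\,\ind\{U_{t,i}\le\sigma(cw_iX_t)\}
\end{equation}
with independent $\mathsf{Uni}(0,1)$ variables $U_{t,i}$. Its deterministic counterpart is the map
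\[
m_c(x)=\int w\,\sigma(cwx)\,\nu(\df w),
\]
where $\nu$ is the law of $f(U)$ for $U\sim\mathsf{Uni}(0,1)$. For $c<0$ this map is decreasing, so it has exactly one fixed point $x_c^*$.

\subsection{Main results}

As in \cite{kqww}, let $x_\star\approx1.278$ solve $x\sigma(x)=1$, and put $c_\star=-1-x_\star-e^{x_\star}$.

\begin{theorem}\label{thm:count}
There is an absolute constant $C$ such that, for all sufficiently large $L$,
\[
\frac{L}{C\log L}\ \le\ \max_{f\ \mathrm{normalized}}\mathcal N(f,L)\ \le\ \frac{CL}{\log L}.
\]
The lower bound is attained by transitions inside an interval of parameters throughout which $|m_c'(x_c^*)|<1$.
\end{theorem}

\begin{theorem}\label{thm:pattern}
Let $\mathcal F$ and $\mathcal S$ be disjoint compact subsets of $(-\infty,0)$. There is a profile, not necessarily normalized, for which every $c\in\mathcal F$ is fast and every $c\in\mathcal S$ is slow.
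\end{theorem}

Thus neither the single threshold of \cite{kqww} nor its description by the stability of the fixed point extends to rank one. The next theorem lists what does extend.

\begin{theorem}\label{thm:survive}
Let $f$ be a normalized profile.
\begin{enumerate}
\item[(i)] Every $c>c_\star$ is fast.
\item[(ii)] There is a finite set $\mathcal C_f\subset(-\infty,c_\star]$ such that each component of $\mathbb R\setminus\mathcal C_f$ is entirely fast or entirely slow. The leftmost component is slow.
\item[(iii)] If $\sup f\le2\inf f$, then $\mathcal C_f$ can be taken to be a single point.
\end{enumerate}
\end{theorem}

Section \ref{sec:strategy} reduces all three theorems to the sign of one function. Section \ref{sec:fast} proves Theorem \ref{thm:survive}(i). Section \ref{sec:lower} proves Theorem \ref{thm:pattern} and the lower bound in Theorem \ref{thm:count}. Section \ref{sec:upper} proves the remaining claims. From now on, profiles are normalized unless stated otherwise.

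\section{General Strategy}\label{sec:strategy}

\subsection{A dynamical system and a criterion}

Let $\phi(z)=z\sigma(-z)$, and for $u\ge0$ define
\[
g(u)=\int w\,\sigma(-wu)\,\nu(\df w),\qquad h(u)=ug(u)=\int\phi(wu)\,\nu(\df w).
\]
The function $g$ is strictly decreasing, with values in $(0,1/2]$, and $h(u)\to0$ as $u\to\infty$. Since $\phi'(z)=\sigma(-z)[1-z\sigma(z)]$, the function $\phi$ increases up to $x_\star$ and then decreases. Its maximum is $e^{-x_\star}$. With $\bar w=\int w\,\nu(\df w)$, we also have
\begin{equation}\label{eq:basic}
h'(u)\ge\sigma(-1)^2\,\bar w\ge0.07\,\bar w\quad(0\le u\le1),\qquad\int_0^\infty h(u)\frac{\df u}{u}=\log2 .
\end{equation}

For $c=-\beta<0$, the substitution $u=\beta x$ turns $m_c$ into
\[
T(u)=T_\beta(u)=\beta g(u).
\]
Let $u_\beta$ be the fixed point of $T$, and write $T^k$ for the $k$th iterate. For a differentiable function $F$, write $F[u,v]=(F(v)-F(u))/(v-u)$, with $F[u,u]=F'(u)$. Direct calculation gives
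\begin{equation}\label{eq:identity}
h(Tu)-h(u)=g(u)\,(T^2u-u),\qquad h'(u_\beta)=g(u_\beta)\,(1+T'(u_\beta)).
\end{equation}
This motivates the continuous function
\[
\Delta(\beta)=\min_{0\le u\le u_\beta}h[u,T_\beta u],\qquad\beta>0.
\]
By \eqref{eq:identity}, $\Delta(\beta)>0$ if and only if $|T'(u_\beta)|<1$ and $T^2u>u$ on $[0,u_\beta)$. Likewise, $\Delta(\beta)<0$ if and only if $T^2u<u<Tu$ for some $u$.

\begin{proposition}\label{pro:criterion}
Every $c\ge0$ is fast. The parameter $c=-\beta$ is fast if $\Delta(\beta)>0$, and slow if $\Delta(\beta)<0$.
\end{proposition}

The proof adapts the coupling and trapping arguments of \cite{kqww}. It is given in Appendix \ref{app:chain}.

\begin{remark}\rm
Two weight values already give three transitions. Let $\nu$ put mass $1/101$ at $1$ and the rest at $10^{-3}$, so that $T(u)=(\beta/101)[\sigma(-u)+0.1\,\sigma(-u/1000)]$. At $\beta=1818$ we have $T(2)>3$ and $T(3)<2$, so mixing is exponentially slow. At $\beta=20200$ every orbit enters $[9.4,110]$ within two steps and stays there. On that interval $|T'|<0.03$, so mixing is logarithmic. Theorem \ref{thm:survive} supplies a fast phase for small $\beta$ and a slow phase for large $\beta$.
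\end{remark}

\subsection{Critical values}

We call $\beta$ \emph{critical} if $\Delta(\beta)=0$. For $u>0$, let
\[
\ell(u)=-\frac{ug'(u)}{g(u)}=1-\frac{uh'(u)}{h(u)}.
\]
Since $w\le1$, we have $|g'|\le g$, and hence $0<\ell(u)\le u$.

\begin{lemma}\label{lem:witness}
If $\beta$ is critical, there are $0<u\le v$ with $Tu=v$, $Tv=u$ and $T'(u)T'(v)=1$. For such a pair,
\begin{equation}\label{eq:witness}
h(u)=h(v)=uv/\beta,\qquad\ell(u)\ell(v)=1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ attain the minimum defining $\Delta(\beta)$, and put $v=Tu$. Since $h[0,v]=g(v)>0$, we have $u>0$. If $u=u_\beta$, then $h'(u)=0$, so $T'(u)=-1$. Otherwise, by \eqref{eq:identity}, the function $T^2x-x$ is nonnegative on $[0,u_\beta]$ and vanishes at the interior point $u$. Its derivative therefore vanishes there. Finally, \eqref{eq:witness} follows from $g(u)=v/\beta$ and $g(v)=u/\beta$.
\end{proof}

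We call such a pair $(u,v)$ a \emph{witness} of $\beta$.

\section{Fast Mixing above $c_\star$}\label{sec:fast}

We prove Theorem \ref{thm:survive}(i). If $\beta\le2$, then $T\le1$, so $\Delta(\beta)>0$ by \eqref{eq:basic}. By continuity and Proposition \ref{pro:criterion}, it suffices to show that every critical $\beta$ is at least $|c_\star|$.

Writing $p=\sigma(-wu)$ and using $w\le1$ and Jensen's inequality,
\[
|g'(u)|=\int wp\,(w-wp)\,\nu(\df w)\le g(u)\,(1-g(u)).
\]
Let $(u,v)$ be a witness of $\beta$, and put $x=\sqrt{uv}\le\beta/2$ and $\eta=x^2/\beta=h(u)$. Then
\[
1=\beta^2g'(u)g'(v)\le uv\,(1-u/\beta)(1-v/\beta)\le x^2(1-x/\beta)^2,
\]
so $x\ge1+\eta$. Since $\eta\le\max\phi=e^{-x_\star}$ and $x_\star=1+e^{-x_\star}$,
\[
\beta=x^2/\eta\ge\eta^{-1}+2+\eta\ge e^{x_\star}+2+e^{-x_\star}=|c_\star|.
\]

\section{Repeated Transitions below $c_\star$}\label{sec:lower}

\subsection{Tools for constructing profiles}

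If $\nu$ were the infinite measure $\df w/w$ on $(0,\infty)$, then $h$ would be constant and $T^2$ would be the identity for every $\beta$. We need a truncation of this measure that keeps $h$ flat to exponential accuracy. A sharp cutoff at small $w$ is too crude, so we use the oscillating cutoff
\[
\rho(x)=\operatorname{Si}(x)+\sin x,\qquad\operatorname{Si}(x)=\int_0^x\frac{\sin y}{y}\,\df y.
\]
The next two lemmas are proved in Appendix \ref{app:technical}.

\begin{lemma}\label{lem:flat}
For $x>0$, we have $\frac25\min\{x,1\}\le\rho(x)\le3\min\{x,1\}$. For $\lambda\ge1$ and $u>0$,
\[
\int_0^1\phi(wu)\,\rho(\lambda w)\frac{\df w}{w}=H-A(u)-B(\pi\lambda/u),\qquad H=\frac\pi2\log2>1,
\]
where the functions $A=A_\lambda$ and $B$ satisfy
\begin{align*}
&e^{-u}/5\le A(u)\le3e^{-u}\quad(u>0),\qquad 0\le-A'(u)\le3e^{-u}\quad(u\ge2),\\
&|B(t)|,\ |B'(t)|\le4e^{-t}\quad(t\ge1).
\end{align*}
\end{lemma}

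Let $\mathcal P_d$ be the set of even real polynomials of degree at most $d$ whose coefficients have absolute values summing to at most $1$.

\begin{lemma}\label{lem:approx}
For each $\Gamma\ge1$ there is $C_1$ with the following property. For $d\ge2$ and $P\in\mathcal P_d$, there is a function $\alpha$, supported on $[0,1]$ and with $|\alpha|\le e^{C_1d}$, such that $E(s)=\int_0^1\phi(ys)\alpha(y)\,\df y$ satisfies
\[
|E'(s)-P'(s)|\le e^{-d}/4,\qquad0\le s\le3\Gamma.
\]
\end{lemma}

These lemmas allow us to replace $h$ by a polynomial, and $T$ by the involution $s\mapsto\kappa/s$.

\begin{proposition}\label{pro:realize}
For each $\Gamma\ge1$ there is $C_\Gamma$ with the following property. For $d\ge2$ and $P\in\mathcal P_d$, there are a normalized profile and a number $0<\Lambda\le C_\Gamma d^2\log d$ such that, for all $\kappa\in[1,\Gamma]$ and $\beta=\kappa\Lambda$:
\begin{enumerate}
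\item[(i)] If $P[s,\kappa/s]\ge e^{-d}$ for all $s\in[1/2,\sqrt\kappa]$, then $\Delta(\beta)>0$.
\item[(ii)] If $P[s,\kappa/s]\le-e^{-d}$ for some $s\in[3/4,\sqrt\kappa]$, then $\Delta(\beta)<0$.
\item[(iii)] If $P'(\sqrt\kappa)\ge e^{-d}$, then $|T'(u_\beta)|<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: the profile.} Take $\alpha$ and $E$ from Lemma \ref{lem:approx}, and set
\[
M=C_2d,\qquad\epsilon=e^{-2M/3},\qquad\lambda=12\Gamma M^2.
\]
Here $C_2$ is a large constant depending only on $\Gamma$. Each estimate below holds for all $d\ge2$ once $C_2$ is large enough. In particular,
\begin{equation}\label{eq:small}
\epsilon|\alpha|\le e^{-M/2}/100,\qquad\epsilon|E|\le e^{-M/2}/100\quad\text{on }[0,\infty).
\end{equation}
Define
\[
\omega(w)=\frac{\rho(\lambda w)}{w}+\epsilon M\alpha(Mw),\qquad0<w\le1 .
\]
The second term vanishes unless $w\le1/M$, and for such $w$ the first term is at least $2M/5$. Hence $0<w\,\omega(w)\le4$. Also $Z:=\int_0^1\omega\le4+3\log\lambda$. Let $\nu$ have density $\omega/Z$, let $f$ be its quantile function, and put $\Lambda=ZM^2/H$. Then $\Lambda\le C_\Gamma d^2\log d$. With $\tilde h=Zh$,
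\begin{equation}\label{eq:htilde}
\tilde h(u)=H-A(u)-B(\pi\lambda/u)+\epsilon E(u/M),\qquad T(u)=\frac{\kappa M^2}{u}\cdot\frac{\tilde h(u)}{H}.
\end{equation}

\textbf{Step 2: the range $u\ge M/2$.} Let $u=Ms$ with $s\in[1/2,3\Gamma]$. Then $\pi\lambda/u\ge4\pi M$, so $B(\pi\lambda/u)$ and its derivative in $u$ are at most $e^{-M}$ in absolute value. The quantity $-(M/\epsilon)A'(Ms)$ is nonnegative, and it is at most $3Me^{-M/12}$ when $s\ge3/4$. Therefore
\begin{equation}\label{eq:deriv}
\begin{aligned}
(M/\epsilon)\,\tilde h'(Ms)&\ge P'(s)-e^{-d}/2,&&s\in[1/2,3\Gamma],\\
(M/\epsilon)\,\tilde h'(Ms)&\le P'(s)+e^{-d}/2,&&s\in[3/4,3\Gamma].
\end{aligned}
\end{equation}
Moreover, $|\tilde h(Ms)-H|\le4e^{-M/2}$. Thus $\hat T(s)=T(Ms)/M$ satisfies
\[
|\hat T(s)-\kappa/s|\le\delta:=8\Gamma e^{-M/2},\qquad s\in[1/2,3\Gamma].
\]
It follows that the fixed point $s^*=u_\beta/M$ lies in this interval. Since $\sqrt\kappa$ lies between $s^*$ and $\kappa/s^*$, we get $|s^*-\sqrt\kappa|\le\delta$. The map $\hat T$ sends $[1/2,s^*]$ into $[s^*,3\Gamma]$.

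Suppose that $s\in[1/2,s^*]$, $\bar s\in[1/2,\sqrt\kappa]$ and $|s-\bar s|\le\delta$. Then $|\hat T(s)-\kappa/\bar s|\le5\Gamma\delta$. Since $|P''|\le d^2(3\Gamma)^d$ on $[0,3\Gamma]$,
\[
\big|P[s,\hat T(s)]-P[\bar s,\kappa/\bar s]\big|\le5\Gamma\delta\,d^2(3\Gamma)^d\le e^{-d}/4 .
\]
Averaging \eqref{eq:deriv} over $[s,\hat T(s)]$ gives
\begin{equation}\label{eq:compare}
\begin{aligned}
(M/\epsilon)\,\tilde h[Ms,T(Ms)]&\ge P[\bar s,\kappa/\bar s]-\tfrac34e^{-d},\\
(M/\epsilon)\,\tilde h[Ms,T(Ms)]&\le P[\bar s,\kappa/\bar s]+\tfrac34e^{-d}\quad\text{if }s\ge3/4.
\end{aligned}
\end{equation}
For (ii), let $\bar s$ be the point in the hypothesis and take $s=\min\{\bar s,s^*\}$. For (iii), take $s=s^*$ and $\bar s=\sqrt\kappa$, and use \eqref{eq:identity}. Under the hypothesis of (i), taking $\bar s=\min\{s,\sqrt\kappa\}$ shows that $h[u,Tu]>0$ for $M/2\le u\le u_\beta$.

\textbf{Step 3: the range $u\le M/2$.} At $u=0$ we have $h[u,Tu]=g(T0)>0$. Let $0<u\le M/2$ and $v=Tu$. Then $v\ge M\hat T(1/2)\ge M$, so $A(v)\le e^{-u}/100$. In the other direction,
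\[
\frac{\tilde h(u)}u\le4\int_0^1\sigma(-wu)\,\df w\le\min\Big\{2,\frac{4\log2}{u}\Big\}\le\frac5{1+u},
\]
so $v\le5\Gamma M^2/(1+u)$. Hence $\pi\lambda/u\ge\pi\lambda/v\ge7(1+u)$, and both $|B(\pi\lambda/u)|$ and $|B(\pi\lambda/v)|$ are at most $e^{-u}/100$. By \eqref{eq:small} and \eqref{eq:htilde},
\[
\tilde h(v)-\tilde h(u)\ge A(u)-5e^{-u}/100>0 .
\]
This completes the proof of (i).
\end{proof}

\subsection{Prescribed patterns}

\begin{proof}[Proof of Theorem \ref{thm:pattern}]
We may assume that both sets are nonempty. Choose $\beta_0>0$ and $\Gamma$ so that $\kappa(c):=-c/\beta_0\in[1,\Gamma]$ on $\mathcal F\cup\mathcal S$. Let $\mathcal F'$ and $\mathcal S'$ be the images of the two sets under $c\mapsto\frac12\log\kappa(c)$, and let $2\delta$ be the distance between them. Fix $0<\eta<\min\{1,\delta/\log(2\Gamma)\}$. Choose a continuous $q:\mathbb R\to[-\eta,1]$ that equals $1$ within distance $\delta$ of $\mathcal F'$ and equals $-\eta$ on $\mathcal S'$. Put $P_0(s)=\int_0^{\log s}q$.

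For $c\in\mathcal S$ and $\kappa=\kappa(c)$, we have $P_0[\sqrt\kappa,\sqrt\kappa]<0$. For $c\in\mathcal F$, write $\sqrt\kappa=e^x$ and $s=e^{x-y}\in[1/2,\sqrt\kappa]$, so that $0\le y\le\log(2\Gamma)$. If $y>0$, then
\[
P_0(\kappa/s)-P_0(s)=\int_{x-y}^{x+y}q\ge2\min\{y,\delta\}-2\eta y>0 .
\]
Also $P_0'(\sqrt\kappa)>0$. So $P_0[s,\kappa/s]>0$ for all $s\in[1/2,\sqrt\kappa]$.

By compactness, these inequalities hold with a uniform margin. They persist for an even polynomial $P$ close enough to $P_0$ in $C^1[1/2,2\Gamma]$, and such a polynomial exists by the Weierstrass theorem in the variable $s^2$. Scale $P$ so that its absolute coefficients sum to $1$. Then take $d\ge2$ so large that $P\in\mathcal P_d$ and the margin exceeds $e^{-d}$. Propositions \ref{pro:realize} and \ref{pro:criterion} give a profile $f$ for which $c\Lambda/\beta_0$ is fast when $c\in\mathcal F$ and slow when $c\in\mathcal S$. The profile $\sqrt{\Lambda/\beta_0}\,f$ is as required.
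\end{proof}

\subsection{A lower bound on the number of transitions}

We now find a polynomial of degree $O(K)$ that produces $K^2$ slow phases, with margin $e^{-O(K)}$. All implied constants in this subsection are absolute. Fix an integer $K\ge2$, put $q=1.1^{1/(2K^2)}$, and define the \emph{nodes}
\[
a_i=\tfrac35\,q^{(K+1)i}\in[0.6,0.66],\qquad b_j=\tfrac53\,q^{Kj}\in[\tfrac53,2],\qquad0\le i,j<K.
\]
We have $a_ib_j=q^{(K+1)i+Kj}$. These exponents lie in $[0,2K^2)$, and they are distinct because the exponent modulo $K$ determines $i$. Let
\[
Q(z)=z^{11K}\prod_{i}(z-a_i)^2\prod_j(z-b_j)^2,\qquad R(z)=(z-0.8)\,Q(z).
\]
Thus $R$ has $K$ peaks at the $a_i$ and $K$ valleys at the $b_j$, all at height zero.

\begin{lemma}\label{lem:poly}
There is $\gamma\in(0,1)$ with $\gamma\ge e^{-O(K)}$ such that the following hold.
\begin{enumerate}
\item[(i)] $R'\ge\gamma$ on $[0.8,1.375]$.
\item[(ii)] If $p=q^{k+1/2}$ for an integer $0\le k<2K^2$, then $R[z,p/z]\ge\gamma$ for all $z\in[1/4,\sqrt p]$.
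\end{enumerate}
\end{lemma}

\begin{proof}
Call $z\in[1/4,5]$ \emph{separated} if $|\log(z/y)|\ge\frac14\log q$ for every node $y$. Distinct nodes are $\Omega(1/K)$ apart. So, for separated $z$, the nearest node is at distance $\Omega(K^{-2})$, and the $m$th nearest is at distance $\Omega((m-1)/K)$ for $m\ge2$. Since $(2K-1)!/K^{2K-1}\ge e^{-O(K)}$,
\begin{equation}\label{eq:sep}
Q(z)\ge e^{-O(K)}\quad\text{for separated }z .
\end{equation}
Every point of $[0.8,1.375]$ is separated, and on this interval
\[
\frac{Q'}{Q}\ge\frac{11K}{1.375}-\frac{2K}{5/3-1.375}>0 .
\]
Hence $R'\ge Q\ge e^{-O(K)}$ there, which is (i).

For (ii), note that $1\le p\le1.1$, and put $z'=p/z\le4.4$. If $z\ge0.8$, then $z,z'\in[0.8,1.375]$ and (i) applies. Suppose $z<0.8$. Then $z'>1.25$ and $R(z)\le0\le R(z')$.

If $z'$ is separated, then $R(z')\ge0.45\,Q(z')$. If it is not, then $z'=b_jq^{\theta}$ for some $j$ and some $|\theta|<1/4$. In that case
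\[
z=\tfrac35\,q^{\,k+1/2-Kj-\theta}.
\]
The exponent is less than $2K^2$ and is at distance more than $1/4$ from every integer. So $z\le0.66$, the point $z$ is separated, and $R(z)\le-0.14\,Q(z)$. In both cases \eqref{eq:sep} gives $R[z,z']\ge e^{-O(K)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:count}]
The absolute coefficients of $R$ sum to at most $3^{4K+1}$. Put
\[
P(s)=\frac{R(s^2)-\gamma s^2/2}{3^{4K+1}+1},\qquad\text{so that}\qquad
P[s,s']=\frac{(s+s')\big(R[s^2,s'^2]-\gamma/2\big)}{3^{4K+1}+1}.
\]
Choose $d=O(K)$ with $d\ge30K+2$ and $e^{-d}\le\frac12\gamma/(3^{4K+1}+1)$. Then $P\in\mathcal P_d$, and we apply Propositions \ref{pro:realize} and \ref{pro:criterion} with $\Gamma=2$.

If $\kappa^2=a_ib_j$, take $s=\sqrt{a_i}\in[3/4,1]$. Since $R[a_i,b_j]=0$, we have $P[s,\kappa/s]\le-e^{-d}$, so $-\kappa\Lambda$ is slow. If $\kappa^2=q^{1/2}a_ib_j$, then Lemma \ref{lem:poly}(ii) gives $P[s,\kappa/s]\ge e^{-d}$ on $[1/2,\sqrt\kappa]$, so $-\kappa\Lambda$ is fast.

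These $2K^2$ parameters are alternately slow and fast, and they lie in $[-\sqrt{1.1}\,\Lambda,-\Lambda]$. By Lemma \ref{lem:poly}(i) and Proposition \ref{pro:realize}(iii), $|m_c'(x_c^*)|<1$ on this entire interval. Since $\Lambda=O(K^2\log K)$, the interval lies in $[-L,0]$ when $K$ is a small constant multiple of $\sqrt{L/\log L}$. Then $\mathcal N(f,L)\ge2K^2-1=\Omega(L/\log L)$.
\end{proof}

\section{An Upper Bound on the Number of Transitions}\label{sec:upper}

\subsection{Turning points of $h$}

Fix a normalized profile. The function $h$ is analytic and nonconstant on $(0,\infty)$, so we can list the positive zeros of $h'$ as $r_1<r_2<\cdots$. By \eqref{eq:basic}, $r_1>1$. Let $I_0=(0,r_1]$ and $I_k=[r_k,r_{k+1}]$. If there are finitely many zeros, the last interval is unbounded. On each $I_k$ the function $h$ is strictly monotone.

Every witness $(u,v)$ lies in some $I_i\times I_j$ with $i<j$. Indeed, by \eqref{eq:witness}, either $u<v$ and $h(u)=h(v)$, or $u=v$ is one of the $r_k$.

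\begin{lemma}\label{lem:cell}
For $i<j$, the set
\[
J_{ij}=\{v/g(u):\ (u,v)\in I_i\times I_j,\ h(v)<h(u)\}
\]
is an interval on which $\Delta<0$. If it is nonempty, every critical value with a witness in $I_i\times I_j$ is an endpoint of $J_{ij}$. If it is empty, there is at most one such critical value.
\end{lemma}

\begin{proof}
For $(u,v)$ as in the definition and $\beta=v/g(u)$, we have $T_\beta u=v>u$ and $h[u,v]<0$. So $\Delta(\beta)<0$.

The map $(u,v)\mapsto(h(u),h(v))$ is a homeomorphism from $I_i\times I_j$ onto a rectangle. The part of the rectangle strictly below the diagonal is convex, so its continuous image $J_{ij}$ is an interval. Witnesses are mapped to the diagonal. If the part below the diagonal is nonempty, its closure contains every diagonal point of the rectangle. The corresponding critical values then lie in $\overline{J_{ij}}\setminus J_{ij}$. If that part is empty, the rectangle has at most one diagonal point.
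\end{proof}

It remains to count the pairs $(i,j)$ that carry a witness. We use the following estimate, proved in Appendix \ref{app:technical}.

\begin{lemma}\label{lem:zeros}
For every $x>0$,
\[
|h'(x)|\le12\,\bar w\,\min\Big\{\prod_{r_k\ge x}\Big(1-\frac{x}{r_k}\Big),\ \prod_{r_k\le x}\Big(1-\frac{r_k}{x}\Big)\Big\}.
\]
\end{lemma}

Taking $x=1$ and using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:sum}
\sum_{k\ge1}1/r_k\le\log(12/0.07)<6 .
\end{equation}

\subsection{Counting critical values}

\begin{proposition}\label{pro:upper}
The number of critical values in $(0,L]$ is $O(L/\log L)$ as $L\to\infty$, uniformly over normalized profiles.
\end{proposition}

\begin{proof}
Let $(u,v)\in I_i\times I_j$ be a witness of some $\beta\le L$, and put $\eta=h(u)=h(v)$. Then $v=\beta g(u)\le L/2$. Also $uv\ge\ell(u)\ell(v)=1$, so $\eta=uv/\beta\ge1/L$.

Consider the dyadic blocks $[V,2V)$ with $V=1,2,4,\dots$ and $V\le L$. Call a block \emph{rich} if it contains at least $L^{1/4}$ of the points $r_k$.

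\textbf{Case 1: neither $u$ nor $v$ lies in a rich block.} Only $O(L^{1/4}\log L)$ intervals $I_k$ meet $(0,1)$ or a block that is not rich. This case therefore involves $O(L^{1/2}\log^2L)$ pairs $(i,j)$.

\textbf{Case 2: some $y\in\{u,v\}$ lies in a rich block $[V,2V)$.} Let $x\in[V,2VL^{1/8}]$. At least half of the zeros in the block appear in one of the two products of Lemma \ref{lem:zeros}. Each contributes a factor of at most $1-L^{-1/8}/2$. So, for large $L$,
\[
|h'(x)|\le12\exp(-L^{1/8}/4)\le L^{-4},\qquad x\in[V,2VL^{1/8}].
\]
This has two consequences. First, $|\ell(y)-1|=y|h'(y)|/\eta\le L^{-2}$. Since $\ell(u)\ell(v)=1$, we get $u\ge\ell(u)\ge1/2$. Second, $h\ge\eta/2$ on $[V,2VL^{1/8}]$, so \eqref{eq:basic} gives $\log2\ge(\eta/16)\log L$. Hence
\[
uv=\beta\eta\le D:=12L/\log L .
\]
With the convention $r_0=1/2$, it follows that $r_ir_j\le D$. By \eqref{eq:sum}, the number of such pairs is at most
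\[
\sum_{i,j\ge0}\frac{D}{r_ir_j}\le64D .
\]

By Lemma \ref{lem:cell}, each pair $(i,j)$ accounts for at most two critical values.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:count}]
Let $\mathcal C_f=\{-\beta:\Delta(\beta)=0\}$. By Section \ref{sec:fast}, $\mathcal C_f\subset(-\infty,c_\star]$. By Proposition \ref{pro:criterion} and the continuity of $\Delta$, each component of its complement is entirely fast or entirely slow. So if $c_0>\dots>c_k\ge-L$ alternate, every $[c_{m+1},c_m]$ meets $\mathcal C_f$. A point lies in at most two of these intervals, and Proposition \ref{pro:upper} gives $k=O(L/\log L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:survive}(ii) and (iii)]
As $\beta\to\infty$, we have $T_\beta(1)\to\infty$ and $h(T_\beta(1))\to0<h(1)$. Thus $\Delta(\beta)<0$ for all large $\beta$. With Proposition \ref{pro:upper} and the preceding proof, this gives (ii).

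Suppose $\sup f\le2\inf f$ and $h'(r)=0$. Since $\phi'$ changes sign only at $x_\star$, we have $r\inf f\le x_\star\le r\sup f$. So $z=wr$ lies in $[x_\star/2,2x_\star]\subset[0.63,2.6]$ for $\nu$-almost every $w$. On the latter interval,
\[
\frac{z\phi'(z)+z^2\phi''(z)}{z\,\sigma(z)\sigma(-z)}=1+e^{-z}-3z+z^2\tanh(z/2)\le1+e^{-z}-3z+0.87z^2<0,
\]
because the last expression is convex and is negative at both endpoints. Integrating the numerator against $\nu$ gives $r^2h''(r)<0$. Every zero of $h'$ is thus a strict local maximum of $h$, so there is only one. All witnesses then lie in $I_0\times I_1$. The interval $J_{01}$ is unbounded, so Lemma \ref{lem:cell} leaves at most one critical value. There is one, since $\Delta$ changes sign.
\end{proof}

\section{Conclusion}

For normalized rank-one profiles, the value $c_\star$ of \cite{kqww} is the earliest possible transition. Beyond it, fast mixing at one scale of the weights does not imply fast mixing at smaller scales, and the maximal number of reversals has order $L/\log L$.

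Several questions remain. We have not determined the mixing time at the finitely many points of $\mathcal C_f$. Our statements also take $n\to\infty$ first, and the margins in the extremal construction are exponentially small in $K$. It would be useful to know how many transitions are visible when $n$ is polynomial in $L$. Finally, the upper bound uses the symmetric rank-one structure, and we do not know the maximal number of transitions for other weight matrices of constant sign.

\appendix

\section{From the Dynamical System to the Chain}\label{app:chain}

Here we prove Proposition \ref{pro:criterion}. Write $m=m_c$ and $m_{(n)}(x)=n^{-1}\sum_iw_i\sigma(cw_ix)$. Since $f$ is monotone and bounded, $m_{(n)}\to m$ and $m_{(n)}'\to m'$ uniformly on $[0,1]$. By \eqref{eq:chain} and Hoeffding's inequality,
\[
\mathbb P\big(|X_{t+1}-m_{(n)}(X_t)|\ge\delta\mid X_t\big)\le2e^{-2n\delta^2}.
\]
The map $m$ is Lipschitz. So for each fixed $k\ge1$ and $\delta>0$ there is $\psi>0$ such that, for large $n$ and all $t$,
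\begin{equation}\label{eq:track}
\mathbb P\big(|X_{t+k}-m^k(X_t)|\ge\delta\mid X_t\big)\le e^{-\psi n}.
\end{equation}

\subsection{Fast mixing}

We first check that $m$ has a fixed point $x^*$ with $|m'(x^*)|<1$, and that $m^k\to x^*$ uniformly on $[0,1]$.

If $c\ge0$, then $m$ is nondecreasing and concave on $[0,1]$, with $m(0)>0$ and $m(1)<1$. It has a unique fixed point, at which $0\le m'(x^*)\le1-m(0)/x^*<1$. The orbits of $0$ and $1$ converge monotonically to $x^*$ and enclose all other orbits.

If $c=-\beta$ and $\Delta(\beta)>0$, then $|T'(u_\beta)|<1$ and $T^{2k}(0)$ increases to $u_\beta$. For all $u\ge0$ and $k\ge1$ we have $T^{2k}(0)\le T^{2k}(u)\le T^{2k-1}(0)$. This gives uniform convergence.

Now choose $\delta>0$ and $\gamma<1$ such that $|m_{(n)}'|\le\gamma$ within distance $2\delta$ of $x^*$ for large $n$. Choose $k$ with $|m^k-x^*|\le\delta$ on $[0,1]$. By \eqref{eq:track}, $\mathbb P(|X_t-x^*|>2\delta)\le e^{-\psi n}$ for all $t\ge k$.

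Run two copies of the sampler, from arbitrary states, with the same variables $U_{t,i}$. The differences between corresponding summands in \eqref{eq:chain} all have the same sign, so
\[
\mathbb E\big(|X_{t+1}-X'_{t+1}|\mid X_t,X_t'\big)=|m_{(n)}(X_t)-m_{(n)}(X_t')|.
\]
Thus $D_t=\mathbb E|X_t-X_t'|$ satisfies $D_{t+1}\le\gamma D_t+2e^{-\psi n}$ for $t\ge k$, and
\[
D_t\le\gamma^{t-k}+2e^{-\psi n}/(1-\gamma).
\]
The visible layers of $Y_{t+1}$ and $Y'_{t+1}$ differ with probability at most $n|c|D_{2t}/4$. If they agree, so do the hidden layers. For large $n$ this probability is below $1/4$ at some $t=O(\log n)$, and the coupling inequality finishes the proof.

\subsection{Slow mixing}

If $\Delta(\beta)<0$, there is $x$ with $m^2(x)<x<m(x)$. Since $m$ is strictly decreasing, also $m^3(x)>m(x)$. The increasing map $m^2$ sends $[0,x]$ into $[0,m^2(x)]$, and it sends $[m(x),1]$ into $[m^3(x),1]$. By \eqref{eq:track} with $k=2$, the chain $(X_{2t})$ leaves either of the disjoint intervals $[0,x]$ and $[m(x),1]$ with probability at most $e^{-\psi n}$ per step.

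With all hidden units off, $X_0=0$. With all of them on, $X_0\ge\bar w=2m(0)>m(x)$. The laws of $Y_t$ from these two starting states are therefore at total variation distance at least $1-2te^{-\psi n}$. At the mixing time this distance is below $1/2$. Hence $\tau_n(f,c)\ge e^{\psi n}/4$ for large $n$. \qed

\section{Technical Proofs}\label{app:technical}

\subsection{Proof of Lemma \ref{lem:flat}}

The upper bound on $\rho$ follows from $\rho(x)\le2x$ and $\operatorname{Si}\le\operatorname{Si}(\pi)<2$. On $[0,\pi]$, the function $\operatorname{Si}$ is increasing and concave, $\operatorname{Si}(1)>0.9$, and $\sin\ge0$. On $[\pi,\infty)$, we have $\operatorname{Si}\ge\operatorname{Si}(2\pi)>1.4$. These facts give the lower bound.

We use the classical formula \cite[3.911.1]{gr}
\[
\int_0^\infty\frac{\sin(aw)}{1+e^{uw}}\,\df w=\frac1{2a}-\frac{\pi}{2u\sinh(\pi a/u)},\qquad a,u>0 .
\]
Put $t=\pi\lambda/u$ and $k(s)=1/s-1/\sinh s$. Since $\operatorname{Si}(x)=\int_0^1\sin(\xi x)\,\df\xi/\xi$, Fubini's theorem gives
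\[
u\int_0^\infty\rho(\lambda w)\sigma(-wu)\,\df w=\frac\pi2\Big[\int_0^tk(s)\frac{\df s}{s}+k(t)\Big]=H-B(t),
\]
where
\[
H=\frac\pi2\int_0^\infty k(s)\frac{\df s}s,\qquad B(t)=\frac\pi2\Big[\frac1{\sinh t}-\int_t^\infty\frac{\df s}{s\sinh s}\Big].
\]
The terms of order $1/t$ have cancelled, which is the purpose of the summand $\sin x$ in $\rho$. Letting $\lambda\to\infty$ with $u$ fixed, and using dominated convergence and the Riemann--Lebesgue lemma, shows that $H=\frac\pi2\log2$.

For $t\ge1$, both terms in the bracket defining $B$ lie in $[0,2.32\,e^{-t}]$. Also $B'(t)=-\frac\pi2(\coth t-1/t)/\sinh t$, and $0<\coth t-1/t<1$. The bounds on $B$ follow.

Finally, set $A(u)=\int_1^\infty\phi(wu)\rho(\lambda w)\,\df w/w$. In this integral $2/5\le\rho(\lambda w)\le3$, and
\[
\int_1^\infty\phi(wu)\frac{\df w}w=\log(1+e^{-u})\in[e^{-u}/2,\,e^{-u}].
\]
For $u\ge2$ we have $\phi'(wu)<0$ for all $w\ge1$. So
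\[
0\le-A'(u)\le-3\int_1^\infty\phi'(wu)\,\df w=3\sigma(-u)\le3e^{-u}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

The partial fraction expansion of $\tanh$ gives
\[
\phi(z)=\frac z2-\sum_{m=1,3,5,\dots}\frac{2z^2}{z^2+\pi^2m^2}=\sum_{j\ge1}\phi_jz^j,\qquad|z|<\pi .
\]
Hence $|\phi_j|\le1$ for all $j$, and $|\phi_j|\ge\pi^{-j}$ for even $j\ge2$.

Write $P(s)=\sum_jP_js^j$. Let $\theta=1/(384\Gamma)$, and let $J\ge d$ be an integer. Set $\mu_j=P_j/(\phi_j\theta^j)$ for even $j\in[2,d]$, and $\mu_j=0$ for all other $0\le j\le J$. Then $|\mu_j|\le(\pi/\theta)^d$. Let $\mathcal M$ be the linear functional on polynomials of degree at most $J$ with $\mathcal M(y^j)=\mu_j$.

The shifted Legendre polynomials
\[
e_k(y)=\sum_{j=0}^k(-1)^{k+j}\binom kj\binom{k+j}jy^j
\]
are orthogonal on $[0,1]$, where $|e_k|\le1$, and $\int_0^1e_k^2=1/(2k+1)$. The absolute coefficients of $e_k$ sum to at most $8^k$. So $\chi=\sum_{k=0}^J(2k+1)\mathcal M(e_k)\,e_k$ satisfies
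\[
\int_0^1y^j\chi(y)\,\df y=\mu_j\quad(j\le J),\qquad\sup_{[0,1]}|\chi|\le(J+1)^28^J(\pi/\theta)^d\le32^J(\pi/\theta)^d .
\]
Let $\alpha(y)=\chi(y/\theta)/\theta$ on $[0,\theta]$, and $\alpha=0$ elsewhere. Then $E(s)=\int_0^1\phi(\theta ys)\chi(y)\,\df y$. Its Taylor coefficients of orders $1,\dots,J$ agree with those of $P$. For $0\le s\le3\Gamma$,
\[
|E'(s)-P'(s)|\le\sup|\chi|\sum_{j>J}j(3\Gamma\theta)^j\le\sup|\chi|\sum_{j>J}64^{-j}\le2^{-J}(\pi/\theta)^d .
\]
Taking $J$ to be a large multiple of $d$, with the multiple depending only on $\Gamma$, gives both required bounds. \qed

\subsection{Proof of Lemma \ref{lem:zeros}}

Let $\re z>0$ and put $S(z)=|z|/\re z\ge1$. Since $|1+e^z|\ge e^{\re z}-1\ge\re z$, we have $|z\sigma(-z)|\le S(z)$. This gives $|\sigma(-z)|\le S(z)$ when $|z|\ge1$. The same bound holds when $|z|\le1$, because then $\re e^z>0$. Hence $|\sigma(z)|\le2S(z)$ and
\[
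|\phi'(z)|=|\sigma(-z)-z\sigma(-z)\sigma(z)|\le3S(z)^2 .
\]
The function $S$ is unchanged by positive dilations and by $z\mapsto1/z$. So $h'(z)=\int w\phi'(wz)\,\nu(\df w)$ is holomorphic on the right half-plane, with $|h'(z)|\le3\bar wS(z)^2$. Consequently both functions
\[
G_+(z)=z^{-2}h'(xz),\qquad G_-(z)=z^{-2}h'(x/z)
\]
are holomorphic and bounded by $12\bar w$ on the half-plane $\re z>1/2$.

Dividing a bounded holomorphic function by the Blaschke factor of one of its zeros does not increase its supremum. For this half-plane, the Blaschke factor of a real zero $\zeta\ge1$ is $(z-\zeta)/(z+\zeta-1)$, whose modulus at $z=1$ is $1-1/\zeta$. The function $G_+$ vanishes at $\zeta=r_k/x$ for $r_k\ge x$, and $G_-$ vanishes at $\zeta=x/r_k$ for $r_k\le x$. Since $G_\pm(1)=h'(x)$, dividing out these zeros one at a time gives the two bounds. \qed

\end{document}
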